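# Optimally Trading Off Two Max-Min Fair User Classes in a SIMO Interference Channel Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hong and Dai showed that the minimum signal to interference plus noise ratio (SINR) in a single-input multi-output (SIMO) interference channel can be maximized to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. We show that this does not extend from one SINR level to two. Split the users into a fixed number $d\ge2$ of classes, and maximize a regular, strictly increasing utility of the class minima, such as the sum of the class rates. With two antennas per receiver, this is NP-hard when $\epsilon$ is given in binary. Under the strong exponential time hypothesis, the best possible exponent of $1/\epsilon$ is exactly $d-1$. The proof rests on a converse to polynomial time solvability: every down-closed subset of $[1,2]^d$ described to $n$ bits by a circuit is, to that accuracy, the SINR region of a two-antenna channel of polynomial size. We also show that maximizing the product of the two cell minima in a two-cell uplink is NP-hard when the arrays may grow. The hard channels have signal to noise ratios (SNRs) of polynomially many decibels.

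**Index Terms:** Complexity, max-min fairness, SIMO interference channel, SINR region, strong exponential time hypothesis.

## I. Introduction

In a SIMO interference channel, single-antenna transmitters choose their powers and multi-antenna receivers choose their beamformers. Liu, Hong and Dai [1] proved that the smallest SINR can be maximized in polynomial time, by bisection on one SINR level shared by all users. Networks often contain a few classes of users, such as cells, operators or service tiers. It is then natural to be max-min fair within each class and to trade the classes off against each other. We ask whether this remains tractable.

The result of [1] was extended to base station association in [2]. Hardness is known when every user forms its own class, for the sum rate [3] and, with several transmit antennas, for other utilities [4]. The minimum SINR itself is NP-hard to maximize when both ends of every link have two antennas [5], [6]. The global method of [7] searches the rate region along rays and relies on the region being down-closed. Per-cell max-min fairness with a product across cells was proposed in [8], where the receivers are fixed and the problem has a convex reformulation. Down-closed sets arise as level sets of abstract interference functions [9], but this gives neither a channel nor a size bound. To our knowledge, no hardness result was known for a SIMO channel with a bounded number of classes.

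We prove three results.

1. For fixed $d$, and within the cube $[1,2]^d$, a two-antenna channel of polynomial size realizes any down-closed region described by a circuit, up to the resolution of the circuit (Proposition 3.1).
2. For fixed $d\ge2$ and the regular utilities defined in Section II, logarithmic dependence on $1/\epsilon$ is impossible unless P = NP. Under the strong exponential time hypothesis (SETH), a grid search over rays has the optimal exponent $d-1$ (Theorem 3.1).
3. For the product of two class minima, the hardness persists when the classes are two cells, each served by one base station with a growing array (Theorem 4.1).

Our channels are worst-case constructions with exponentially large SNRs, and the NP-hardness concerns exponentially small $\epsilon$. We claim nothing for bounded SNR.

The main idea is to make the power control constraints carry out a binary search on the SINR targets. These constraints are monotone and cannot negate a bit. We replace negation by an adaptation of Berkowitz's pseudo-complements for slice functions [10]. An earlier example of NP-hardness with a two-dimensional objective, by a different method, is Matsui's result for a product of two linear functions [11].

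## II. Problem Formulation

We use the model of [1]. There are $K$ users, indexed by $\mathcal K$. Transmitter $j$ uses power $p_j\in[0,P_j]$ and reaches the $L$ antennas of receiver $k$ through $\mathbf h_{kj}\in\mathbb C^L$. With beamformer $\mathbf u_k$ and noise power $\sigma_k^2$,

$$
\mathrm{SINR}_k=\frac{|\mathbf u_k^\dagger\mathbf h_{kk}|^2p_k}{\sigma_k^2\|\mathbf u_k\|^2+\sum_{j\ne k}|\mathbf u_k^\dagger\mathbf h_{kj}|^2p_j}.
$$

We assume $\sigma_k^2>0$, $P_k>0$ and $\mathbf h_{kk}\neq\mathbf 0$. All data have rational real and imaginary parts, and $b$ denotes their total bit length. The best beamformer gives $\mathrm{SINR}_k=p_k/I_k(\mathbf p)$, where

$$
\begin{aligned}
I_k(\mathbf p)&=\min_{\mathbf u^\dagger\mathbf h_{kk}=1}\Big\{\sigma_k^2\|\mathbf u\|^2+\sum_{j\ne k}|\mathbf u^\dagger\mathbf h_{kj}|^2p_j\Big\}\\
&=\Big[\mathbf h_{kk}^\dagger\Big(\sigma_k^2\mathbf I+\sum_{j\ne k}p_j\mathbf h_{kj}\mathbf h_{kj}^\dagger\Big)^{-1}\mathbf h_{kk}\Big]^{-1}.
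\end{aligned}\tag{1}
$$

The function $I_k$ is positive and nondecreasing.

Partition the users into $d$ nonempty classes, and let $c(k)$ be the class of user $k$. The *SINR region* is the down-closed set

$$
\Gamma=\{\boldsymbol\gamma\in\mathbb R_{>0}^d:\ \text{some }\mathbf 0\le\mathbf p\le\mathbf P\text{ has }p_k\ge\gamma_{c(k)}I_k(\mathbf p)\text{ for all }k\}.
$$

We study the problem

$$
U^*=\sup_{\boldsymbol\gamma\in\Gamma}U(\boldsymbol\gamma).\tag{2}
$$

To solve it to accuracy $\epsilon\in(0,1)$ is to output a number within $\epsilon$ of $U^*$. The utility $U:\mathbb R^d_{>0}\to\mathbb R$ is fixed, and we call it *regular* if the following hold.

- **(A1)** $U$ is nondecreasing, and on $[1,2]^d$ it has continuous, positive partial derivatives.
- **(A2)** For some constant $C_0$, $U(t\boldsymbol\gamma)\le U(\boldsymbol\gamma)+C_0\log t$ for all $\boldsymbol\gamma$ and all $t\ge1$.
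- **(A3)** At rational points, $U$ can be evaluated in time polynomial in the input length and the number of bits required.

Examples are $\sum_i\log(1+\gamma_i)$, $\sum_i\log\gamma_i$ and $\sum_i\log\log(1+\gamma_i)$.

SETH [12] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.

Our upper bounds use [1, Theorem 3.1]: *the problem $\max\min_k\mathrm{SINR}_k$ can be solved to accuracy $\epsilon$ in time polynomial in $b$ and $\log(1/\epsilon)$.* The analysis there counts arithmetic operations, but the statement also holds for bit operations. Indeed, for a feasible common target $\gamma$, the proof of [1, Proposition 3.1] shows that the convex set $\{\mathbf 0\le\mathbf p\le\mathbf P: p_k\le\gamma I_k(\mathbf p)\ \forall k\}$ has a greatest element, which meets the target. The ellipsoid method [13] approximates this element by maximizing $\sum_kp_k$, and that suffices for bisection.

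## III. Computational Complexity Analysis

In this section we first determine which regions can occur, and then derive the complexity of problem (2). Let $N=2^n$ with $n\ge1$, let $\mathcal G=\{0,\dots,N-1\}^d$, and put

$$
\boldsymbol\gamma(\mathbf x)=\mathbf 1+\mathbf x/N,\qquad \mathbf x\in\mathcal G.
$$

***Proposition 3.1:*** Fix $d\ge1$. Given a Boolean circuit for a function $g:\mathcal G\to\{0,1\}$, one can construct a channel with $L=2$ and $d$ classes, in time polynomial in $n$ and the circuit size, such that $\Gamma\subseteq(0,2]^d$ and, for every $\mathbf x\in\mathcal G$:

1. if $g(\mathbf y)=0$ for all $\mathbf y\le\mathbf x$, then $\boldsymbol\gamma(\mathbf x)\in\Gamma$;
2. if $g(\mathbf y)=1$ for all $\mathbf y\ge\mathbf x$, then $\boldsymbol\gamma(\mathbf x)\notin\Gamma$.

In particular, if $g$ is nondecreasing, then $\boldsymbol\gamma(\mathbf x)\in\Gamma$ if and only if $g(\mathbf x)=0$.

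The proof uses two lemmas about an intermediate model. Put $m=n+3$. A *test circuit* is an acyclic circuit made of constants, two-input AND and OR gates, and *test gates*. A test gate of type $i\in\{1,\dots,d\}$ has input bits $w_1,\dots,w_m$. At the point $\mathbf x$, it outputs 1 exactly when

$$
(1+x_i/N)^2\,W(\mathbf w)>1,\qquad W(\mathbf w)=2^{-m-1}+\sum_{j=1}^m2^{-j}w_j.\tag{3}
$$

The circuit has no other access to $\mathbf x$. For fixed $\mathbf x$, every gate is nondecreasing in its inputs.

Define the nondecreasing functions $g^-(\mathbf x)=\min_{\mathbf y\ge\mathbf x}g(\mathbf y)$ and $g^+(\mathbf x)=\max_{\mathbf y\le\mathbf x}g(\mathbf y)$.

***Lemma 3.1:*** For fixed $d$, one can construct in polynomial time a test circuit whose output $F(\mathbf x)$ satisfies $g^-\le F\le g^+$ on $\mathcal G$.

*Proof:* The *code* $\langle a\rangle$ of an integer $a\in\{0,\dots,N-1\}$ consists of its $n$ binary digits, each paired with its complement. By De Morgan's laws, any Boolean circuit on the digits can be turned into a circuit on codes that uses only AND, OR and constants, with a constant factor increase in size.

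For $1\le a\le N-1$, the open interval

$$
\big((1+a/N)^{-2},\ (1+(a-1)/N)^{-2}\big)
$$

lies in $(1/4,1)$ and has length greater than $1/(4N)$. The values of $W$ are the odd multiples of $2^{-m-1}$ in $(0,1)$, spaced $1/(8N)$ apart. Hence we can compute from $a$, in polynomial time, a vector $\mathbf w$ with $W(\mathbf w)$ in this interval. Feeding $\mathbf w$ to a test gate gives a test circuit $E_i$ of size $\mathrm{poly}(n)$ such that

$$
E_i(\langle a\rangle)=1\iff x_i\ge a\qquad(1\le a\le N-1).
$$

We now construct test circuits $F_0,\dots,F_d$. The circuit $F_i$ has input wires for the code of $\mathbf a=(a_{i+1},\dots,a_d)$, and it satisfies

$$
g^-(x_1,\dots,x_i,\mathbf a)\le F_i(\langle\mathbf a\rangle)\le g^+(x_1,\dots,x_i,\mathbf a).\tag{4}
$$

Let $F_0$ compute $g$ on codes. Given $F_{i-1}$, define pairs of wires $(\alpha_t,\alpha_t')$ for $t=1,\dots,n$, and then the output, by

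$$
\begin{aligned}
\alpha_t&=E_i(\alpha_1\cdots\alpha_{t-1}\,1\,0\cdots0),\\
\alpha_t'&=F_{i-1}(\alpha_1\cdots\alpha_{t-1}\,0\,1\cdots1,\ \langle\mathbf a\rangle),\\
F_i&=F_{i-1}(\alpha_1\cdots\alpha_n,\ \langle\mathbf a\rangle).
\end{aligned}
$$

In these strings, digit $r$ is carried by the pair $(\alpha_r,\alpha'_r)$, and the fixed digits are carried by constants. The two wires of a pair need not be complementary.

Let $f_1\cdots f_n$ be the digits of $x_i$, most significant first, and call $(f_t,1-f_t)$ the *correct* pair. Let $z_t$ be the integer $f_1\cdots f_{t-1}10\cdots0$. If the first $t-1$ pairs are replaced by the correct ones, then pair $t$ becomes

$$
\big(f_t,\ F_{i-1}(\langle z_t-1\rangle,\langle\mathbf a\rangle)\big).\tag{5}
$$

Suppose that $g^-(x_1,\dots,x_i,\mathbf a)=1$. If $f_t=0$, then $z_t-1\ge x_i$, so (4) for $F_{i-1}$ makes the second entry of (5) equal to 1. Thus (5) is always at least the correct pair. By monotonicity of the gates and induction on $t$, every actual pair is at least the correct pair. Therefore $F_i\ge F_{i-1}(\langle x_i\rangle,\langle\mathbf a\rangle)=1$.

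Suppose instead that $g^+(x_1,\dots,x_i,\mathbf a)=0$. If $f_t=1$, then $z_t-1<x_i$, so the second entry of (5) is 0. The same induction shows that every actual pair is at most the correct pair. Therefore $F_i\le F_{i-1}(\langle x_i\rangle,\langle\mathbf a\rangle)=0$.

This proves (4). The circuit $F_i$ uses $n+1$ copies of $F_{i-1}$ and $n$ copies of $E_i$, so $F=F_d$ has polynomial size. ■

***Lemma 3.2:*** Given a test circuit with output $F$, one can construct in polynomial time a channel with $L=2$ and $\Gamma\subseteq(0,2]^d$ such that $\boldsymbol\gamma(\mathbf x)\in\Gamma$ if and only if $F(\mathbf x)=0$.

*Proof:* Give each test gate an extra input $w_{m+1}$ wired to a constant 1, so that $W=\sum_{j=1}^{m+1}2^{-j}w_j$. By adding constants, we may assume that the two inputs of each AND or OR gate are distinct. Number the gates $1,\dots,T$ in topological order, with the output last. Set

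$$
\beta=2^{-3n-4},\qquad M=16/\beta,\qquad\Lambda=M^{2T+2}.
$$

For $\gamma=1+x_i/N$, the number $\gamma^2W$ is a multiple of $\beta$. It cannot equal 1, since that would force the odd numerator of $W$ to be 1, and then $\gamma^2=2^{m+1}>4$. Hence

$$
|\gamma^2W-1|\ge\beta.\tag{6}
$$

Write $A:A'=AA'/(A+A')$. This is nondecreasing in both arguments and lies between $\frac12\min(A,A')$ and $\min(A,A')$. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors, and let $\zeta=(1+\sqrt{-1})/2$, so that $|\zeta|^2=1/2$.

Create a user $t$ for each gate $t$. For a test gate $t$ with input gates $r_1,\dots,r_{m+1}$, also create *helpers* $(t,1),\dots,(t,m+1)$. All noise powers are 1. The table lists every nonzero channel, and its last column follows from (1).

| User | Direct channel | Cross channels | $I(\mathbf p)$ |
|---|---|---|---|
| constant 0 | $\mathbf e_1$ | none | $1$ |
| constant 1 | $\Lambda^{-1/2}\mathbf e_1$ | none | $\Lambda$ |
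| OR of $r,r'$ | $\mathbf e_1$ | $\mathbf e_1$ from $r$ and from $r'$ | $1+p_r+p_{r'}$ |
| AND of $r,r'$ | $\mathbf e_1+\mathbf e_2$ | $\mathbf e_1$ from $r$, $\mathbf e_2$ from $r'$ | $(1+p_r):(1+p_{r'})$ |
| test gate $t$ | $\mathbf e_1$ | $\zeta^j\mathbf e_1$ from each $(t,j)$ | $1+\sum_j2^{-j}p_{(t,j)}$ |
| helper $(t,j)$ | $\mathbf e_1+\mathbf e_2$ | $\mathbf e_1$ from $t$, $\mathbf e_2$ from $r_j$ | $(1+p_t):(1+p_{r_j})$ |

A test gate of type $i$ and its helpers belong to class $i$. The other gates belong to class 1. User $T$ has budget $M^T$, and the other gates and the helpers have budget $\Lambda M^{T+1}$.

Finally, add to each class an isolated user with direct channel $\mathbf e_1$ and budget 2. This ensures $\Gamma\subseteq(0,2]^d$. All numbers have $O(nT)$ bits.

Fix $\mathbf x$, so that every target lies in $[1,2)$. When discussing a gate, we write $\gamma$ for the target of its class.

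*Necessity.* Suppose that $\mathbf p$ meets the targets. We show by induction that every gate $t$ with value 1 has $p_t\ge\Lambda M^{-t}$. Put $\ell=\Lambda M^{-(t-1)}$, so that every input gate with value 1 has power at least $\ell$. For a constant, OR or AND gate, the table gives $p_t\ge\ell/2$. For a test gate, keep only the helpers with $w_j=1$. By (6),

$$
p_t\ge\gamma^2W\,(p_t:\ell)\ge(1+\beta)\frac{p_t\ell}{p_t+\ell}.
$$

Since $p_t>0$, this gives $p_t\ge\beta\ell\ge\ell/M$, which completes the induction. If $F(\mathbf x)=1$, then $p_T\ge M^{T+2}$, which exceeds the budget of user $T$. Hence $F(\mathbf x)=0$.

*Sufficiency.* Suppose that $F(\mathbf x)=0$. Give gate $t$ the power $M^t$ if its value is 0, and $\Lambda M^t$ if its value is 1. Give each helper exactly the power it needs, and give the isolated users power 2. All budgets are respected.

To check the target of gate $t$, put $q=p_t/M\ge1$. Every input gate with value 0 has power at most $q$. If gate $t$ has value 1, the same is true of all its input gates. There are three cases.

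- For a constant, AND or OR gate, $\gamma I_t\le2(1+2q)\le p_t$.
- For a test gate with value 1, every helper has power at most $2(1+q)\le4q$. Hence $\gamma I_t\le10q\le p_t$.
- For a test gate with value 0, helpers with $w_j=0$ have power at most $4q$, and those with $w_j=1$ have power at most $\gamma(1+p_t)$. By (6) and $\beta p_t=16q$,

$$
\gamma I_t\le2+8q+\gamma^2W(1+p_t)\le11q+(1-\beta)p_t\le p_t.
$$

Thus $\boldsymbol\gamma(\mathbf x)\in\Gamma$. ■

*Proof of Proposition 3.1:* Apply Lemma 3.2 to the circuit of Lemma 3.1. The two hypotheses say that $g^+(\mathbf x)=0$ and $g^-(\mathbf x)=1$, respectively. ■

Proposition 3.1 is a converse to the theorem of [1] in the following sense. Say that $S\subseteq\mathcal G$ *describes* a down-closed set $\Omega\subseteq\mathbb R^d_{>0}$ if

$$
\boldsymbol\gamma(\mathbf x)+\mathbf 1/N\in\Omega\ \Rightarrow\ \mathbf x\in S,\qquad
\boldsymbol\gamma(\mathbf x)-\mathbf 1/N\notin\Omega\ \Rightarrow\ \mathbf x\notin S.
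$$

Apply [1] after rescaling the direct channels of each class. This shows that the region of any SIMO channel is described by the zero set of a circuit of size $\mathrm{poly}(b,n)$. Conversely, if the zero set of $g$ describes $\Omega$, then so does $\{\mathbf x:\boldsymbol\gamma(\mathbf x)\in\Gamma\}$ for the channel of Proposition 3.1. So for fixed $d$, within $[1,2]^d$ and up to polynomial changes in size, SIMO regions are exactly the down-closed sets that have small circuits.

We now turn to problem (2).

***Theorem 3.1:*** Fix $d\ge2$ and a regular utility $U$, and consider solving (2) to accuracy $\epsilon$.

**(a)** For $L=2$, the problem is NP-hard when $\epsilon$ is given in binary. Thus time $\mathrm{poly}(b,\log(1/\epsilon))$ is impossible unless P = NP.

**(b)** For $L=2$ and any $\delta\in(0,1)$, time $\mathrm{poly}(b)\,\epsilon^{-(d-1-\delta)}$ is impossible unless SETH fails.

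**(c)** For arbitrary $L$, time $\mathrm{poly}(b,\log(1/\epsilon))\,\epsilon^{-(d-1)}$ suffices.

Parts (a) and (b) hold under the assumption $\min_kP_k\|\mathbf h_{kk}\|^2/\sigma_k^2\le R$ of [1], with $R=2$.

*Proof:* Multiply $U$ by a constant so that its partial derivatives on $[1,2]^d$ lie in $[1,C]$ for some integer $C$. Let $\varphi$ be a CNF formula on $(d-1)\rho$ variables, adding dummy variables if necessary. Put

$$
\Delta=C(d+1)+5,\qquad B=\Delta+1,
$$

and let $N$ be the least power of two with $N\ge2CdB\,2^\rho$.

Define $V(\mathbf x)=N\,U(\boldsymbol\gamma(\mathbf x))$. Raising one coordinate of $\mathbf x$ by 1 raises $V$ by an amount in $[1,C]$. Let $\tilde V$ be a polynomial time computable function with $|\tilde V-V|\le1$. Set $\mathbf x^{\rm top}=(N-1)\mathbf 1$ and $v=\tilde V(\mathbf x^{\rm top})-N/2$.

A point $\mathbf x$ *encodes* the truth assignment formed by the bits of

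$$
\lfloor(N-1-x_i)/B\rfloor\bmod2^\rho,\qquad i=1,\dots,d-1.
$$

Let $g(\mathbf x)=0$ if $\tilde V(\mathbf x)\le v$ or if $\mathbf x$ encodes a satisfying assignment, and let $g(\mathbf x)=1$ otherwise. Apply Proposition 3.1 to $g$. The resulting channel has size polynomial in $|\varphi|$, and its isolated users give $R=2$.

*Suppose that $\varphi$ is satisfiable.* Write a satisfying assignment as integers $a_1,\dots,a_{d-1}\in[0,2^\rho)$, and put $z_i=N-1-Ba_i$ for $i<d$. The choice of $N$ gives

$$
\begin{aligned}
V(z_1,\dots,z_{d-1},N-1)&\ge v-1+N/2-C(d-1)B2^\rho\ge v+\Delta,\\
V(z_1,\dots,z_{d-1},0)&\le v+1+N/2-(N-1)\le v.
\end{aligned}
$$

We can therefore choose $z_d$ so that $v+\Delta-C\le V(\mathbf z)\le v+\Delta$.

Let $\mathbf y\le\mathbf z$. If $y_i>z_i-B$ for all $i<d$, then $\mathbf y$ encodes the same assignment as $\mathbf z$. Otherwise $V(\mathbf y)\le V(\mathbf z)-B\le v-1$. In both cases $g(\mathbf y)=0$. Hence $\boldsymbol\gamma(\mathbf z)\in\Gamma$, and $V(\mathbf z)\ge v+Cd+5$.

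*Suppose that $\varphi$ is unsatisfiable.* If $V(\mathbf x)>v+1$, then $g(\mathbf y)=1$ for all $\mathbf y\ge\mathbf x$, so $\boldsymbol\gamma(\mathbf x)\notin\Gamma$. Take any $\boldsymbol\gamma\in\Gamma$. If $\boldsymbol\gamma\in[1,2]^d$, rounding down to the grid gives $NU(\boldsymbol\gamma)\le v+1+Cd$. Otherwise some $\gamma_i<1$. Since $\Gamma\subseteq(0,2]^d$, we then have

$$
NU(\boldsymbol\gamma)\le NU(2\cdot\mathbf 1)-N\le V(\mathbf x^{\rm top})+Cd-N\le v+1+Cd.
$$

Undoing the scaling of $U$, we have computed a threshold $\theta$ and a number $\epsilon_0=\Theta(2^{-\rho})$ such that

$$
\begin{aligned}
\varphi\text{ unsatisfiable}&\ \Rightarrow\ U^*\le\theta,\\
\varphi\text{ satisfiable}&\ \Rightarrow\ U(\boldsymbol\gamma)\ge\theta+4\epsilon_0\ \text{ for some }\boldsymbol\gamma\in\Gamma\cap[1,2]^d.
\end{aligned}\tag{7}
$$

Solving (2) to accuracy $\epsilon_0$ therefore decides $\varphi$, which proves (a). An algorithm as in (b) would decide formulas on $\nu$ variables in time $\mathrm{poly}(|\varphi|)\,2^{(1-\delta/(d-1))\nu}$, contrary to SETH.

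For (c), we use a grid version of the ray search in [7]. Let $C_1$ be a sufficiently large constant.

> **Algorithm 1: Profile Search for Problem (2)**
>
> **S1.** Choose a small rational $\eta=\Theta(\epsilon)$. Cover $[\eta2^{-C_1b},\,2^{C_1b}/\eta]$ by a list $\mathcal W$ of floating-point numbers whose consecutive ratios are at most $1+\eta$.
>
> **S2.** For each $\boldsymbol\omega\in\mathcal W^{d-1}\times\{1\}$, divide every $\mathbf h_{kk}$ by $\omega_{c(k)}$. Solve the resulting max-min problem within a factor $1+\eta$, using [1].
>
> **S3.** Evaluate the utility of each design in the original channel to accuracy $\eta$, and return the best.

The list has $O((b+\log(1/\eta))/\eta)$ entries, each of $O(b+\log(1/\eta))$ bits. Each problem in S2 has optimum at least $\eta^{O(1)}2^{-O(b)}$, so the relative accuracy can be reached in time $\mathrm{poly}(b,\log(1/\eta))$. This gives the stated running time.

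For correctness, take powers that achieve some $\boldsymbol\gamma\in\Gamma$. Raise each power to at least $\eta2^{-O(b)}$, a level small enough that the added interference at receiver $k$ is at most $\eta\sigma_k^2$. By (1), the new class minima satisfy $\boldsymbol\gamma'\ge\boldsymbol\gamma/(1+\eta)$, and they lie in $[\eta2^{-O(b)},2^{O(b)}]$.

Some $\boldsymbol\omega$ in S2 has $\omega_i^2\le\gamma_i'/\gamma_d'\le(1+\eta)^2\omega_i^2$ for all $i$. Its max-min value is at least $\gamma'_d$, so the design found achieves $\boldsymbol\gamma/(1+\eta)^4$. By (A1) and (A2), the loss in utility is $O(\eta)$. ■

Two remarks complete the picture.

*The second receive antenna is needed.* For $L=1$, write $(I_k(\mathbf p))_k=\mathbf A\mathbf p+\mathbf a$ with $\mathbf A\ge\mathbf 0$ and $\mathbf a>\mathbf 0$, and let $\mathbf D=\mathrm{diag}(\gamma_{c(k)})$. By the standard M-matrix criterion, $\boldsymbol\gamma\in\Gamma$ exactly when the leading principal minors of $\mathbf I-\mathbf D\mathbf A$ are positive and $(\mathbf I-\mathbf D\mathbf A)^{-1}\mathbf D\mathbf a\le\mathbf P$. These are $2K$ polynomial inequalities of degree at most $K$ in $d$ variables, and they can be computed by interpolation. Systems in a fixed number of variables are decidable in polynomial time [14]. Bisection on $\prod_i(1+\gamma_i)$ therefore finds the best sum of class rates in time $\mathrm{poly}(b,\log(1/\epsilon))$, for every fixed $d$.

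*The one-class problem is P-hard.* Apply Lemma 3.2 with $d=n=1$ to a circuit without test gates. The max-min SINR is at least $3/2$ if the circuit outputs 0, and less than 1 if it outputs 1. All nonzero data are powers of two, and the construction runs in logarithmic space. Monotone circuit evaluation is P-complete [15]. Hence, unless NC = P, the problem of [1] with $L=2$ has no NC algorithm even for a fixed small accuracy.

## IV. A Two-Cell Example

The channels above use a separate receiver for each user. We now show that two receivers suffice. In a *two-cell uplink*, the classes are two cells, and all users of a cell are decoded at its base station. Thus $\mathbf h_{kj}$ depends only on $c(k)$ and $j$. Maximizing $\min(\gamma_1,\gamma_2)$ is then a special case of [1]. Maximizing $\gamma_1\gamma_2$ with fixed beamformers is a geometric program.

***Theorem 4.1:*** In a two-cell uplink whose number of base station antennas is part of the input, maximizing $\log(\gamma_1\gamma_2)$ to accuracy $\epsilon$ is NP-hard when $\epsilon$ is given in binary. Under SETH, it cannot be done in time $\mathrm{poly}(b)\,\epsilon^{-(1-\delta)}$ for any $\delta\in(0,1)$.

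*Proof:* For $\mathbf X\in\mathbb R_{>0}^2$, let $s(\mathbf X)$ be the unique root in $(0,\min_iX_i)$ of

$$
s=(1-s/X_1)(1-s/X_2).
$$

Implicit differentiation shows that $s$ has positive partial derivatives. Substituting $ts(\mathbf X)$ into the equation for $t\mathbf X$ shows that $s(t\mathbf X)\le ts(\mathbf X)$ for $t\ge1$. Hence $U=\log s$ is regular. The formulas

$$
X_i=\frac{\xi_1\xi_2}{1-\xi_i},\qquad\xi_i=1-\frac{s(\mathbf X)}{X_i}\tag{8}
$$

define a bijection between $\boldsymbol\xi\in(0,1)^2$ and $\mathbf X\in\mathbb R^2_{>0}$, under which $s(\mathbf X)=\xi_1\xi_2$.

Take the $K$-user channel satisfying (7) for $d=2$ and this $U$. The symbols $\mathbf h_{kj}$, $P_j$, $I_j$ and $\Gamma$ below refer to that channel. Its direct channels have squared norm at most 2, so $I_j\ge1/2$. Put

$$
\eta=\min(\epsilon_0,1)/2,\qquad\mu=\eta/4,\qquad\lambda=(K-1)/\mu.
$$

*Construction.* Base station 1 has a block of two antennas for each $k\in\mathcal K$. For all $j,k\in\mathcal K$, cell 2 contains a mobile $(j,k)$ with budget $P_j/\mu^2$. If $j\ne k$, this mobile reaches block $k$ through $\mu\mathbf h_{kj}$.

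Cell 1 contains *front* mobiles for each $j$. They have budget $8P_j$ and reach block $j$ through $\mathbf h_{jj}$. Their number, and the antennas of base station 2, are as follows.

- If $c(j)=1$, there are $K$ front mobiles, indexed by $k$. The $k$-th one and mobile $(j,k)$ share a private antenna of base station 2, with amplitudes $\lambda$ and 1.
- If $c(j)=2$, there is one front mobile. It has amplitude $\lambda$ at a private antenna of base station 2, at which all $K$ mobiles $(j,k)$ have amplitude 1.

All other coefficients vanish, and the noise power is 1. Unused antennas make the two arrays equal in size. Each mobile reaches at most one block or private antenna at each base station. The covariance matrices are therefore block diagonal, and (1) can be evaluated within each block.

*Power constraints.* Write the cell targets as $\gamma_i=\xi_i/(K-1)$. Consider $K$ mobiles of cell $i$ that share one direct channel, and let $J$ be the value of (1) due to noise and all other mobiles. Their constraints read

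$$
p_r\ge\gamma_i\Big(J+\sum_{r'\ne r}p_{r'}\Big).
$$

Applied to the smallest power, this forces $\xi_i<1$ and $p_r\ge\gamma_iJ/(1-\xi_i)$ for all $r$. Conversely, any common power satisfying this bound is feasible. Both cells contain such a group, so feasible targets have $\boldsymbol\xi\in(0,1)^2$, and (8) defines $\mathbf X$.

Let $q_{jk}$ be $\mu^2$ times the power of mobile $(j,k)$, and put $J_k=I_k((q_{jk})_j)$. Combining the constraints at the two base stations, and using $\mu^2\lambda^2\gamma_1\gamma_2=\xi_1\xi_2$, gives

$$
q_{jk}\ge
\begin{cases}
X_1J_j+\mu^2\gamma_2,&c(j)=1,\\
X_2J_j+\mu^2\gamma_2/(1-\xi_2),&c(j)=2.
\end{cases}\tag{9}
$$

*Upper bound.* If the targets are feasible, put $q_j=\min_kq_{jk}\le P_j$. Monotonicity and (9) give $q_j\ge X_{c(j)}I_j(\mathbf q)$, so $\mathbf X\in\Gamma$. If $\varphi$ is unsatisfiable, it follows that $\log(\xi_1\xi_2)\le\theta$.

*Lower bound.* If $\varphi$ is satisfiable, let $\mathbf X^\circ\in\Gamma\cap[1,2]^2$ be the point given by (7), achieved by powers $\mathbf q$. Take $\mathbf X=(1-\eta)\mathbf X^\circ$. Since $s(1/2,1/2)=1/4$, (8) gives $1-\xi_i\ge1/8$.

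Set $q_{jk}=q_j$, and give the front mobiles their least feasible powers. These are at most $8I_j(\mathbf q)\le8P_j$. The remaining constraints are exactly (9), and they hold because

$$
q_j-X_{c(j)}I_j(\mathbf q)\ge\eta/2\ge8\mu^2.
$$

The resulting value is

$$
\log(\xi_1\xi_2)=U(\mathbf X)\ge U(\mathbf X^\circ)+\log(1-\eta)\ge\theta+3\epsilon_0.
$$

The objective differs from $\log(\xi_1\xi_2)$ by the known constant $2\log(K-1)$. Accuracy $\epsilon_0$ therefore decides $\varphi$, and both claims follow as in Theorem 3.1. ■

## V. Conclusion

The polynomial time result of [1] depends on all users sharing one SINR level. With a fixed number $d\ge2$ of classes and two antennas per receiver, optimizing a regular utility to high accuracy is NP-hard, and under SETH the optimal exponent of $1/\epsilon$ is $d-1$. The reason is that, at exponentially large SNR, these channels realize every down-closed region in $[1,2]^d$ that a small circuit describes. We leave open the complexity for a fixed number of classes when the SNRs are polynomially bounded.
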